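\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{Chaos in Markov clustering, and a sharp convergence criterion\\ on vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
The Markov cluster (MCL) process is a standard method for clustering graphs. It alternately squares a stochastic matrix and raises its entries to a power $r>1$, and van Dongen conjectured that it converges on undirected graphs. We show that on such graphs the process can be chaotic. For every $r>1$, including the default $r=2$, there is a fixed vertex set with two nearly closed clusters on which, for suitable positive symmetric weights, one vertex chooses between the clusters at the even iterations according to any prescribed infinite binary sequence. Hence the topological entropy is at least $\frac12\log2$, all even periods occur, and time averages can diverge. We also settle the convergence question for vertex-transitive graphs: the process converges on every vertex-transitive weighted graph if and only if $r$ is an integer.
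\end{abstract}

\tableofcontents

\section{Introduction}

Graph clustering asks for a division of the vertices of a weighted undirected graph into groups that are tightly linked internally and loosely linked to one another. The Markov cluster (MCL) process \cite{vD00} produces such a division without an objective function or a prescribed number of groups. Starting from the transition matrix of the random walk, it repeatedly squares the matrix (\emph{expansion}), then raises each entry to a power $r>1$ and renormalises (\emph{inflation}). Expansion diffuses mass and inflation concentrates it. The method is widely used for protein families \cite{EDO02} and for community detection \cite{For10}.

In experiments the iterates soon approach a matrix that is fixed by both operations, and the clusters are read from this limit. Van Dongen \cite{vD00,vD08} described these limits, proved quadratic convergence near them, and developed a structure theory for the iterates of a symmetric input. He also observed two obstructions. On directed graphs the process can cycle, as it does for a cyclic permutation of three vertices. On undirected graphs there are \emph{flip-flop states}, at which inflation exactly undoes expansion. An example for $r=2$ is the $3\times3$ matrix with diagonal entries $2/3$ and other entries $1/6$. Such states aside, he conjectured that the process converges for symmetric input. The weakest form of the conjecture allows flip-flop limits, and asks only that the matrices obtained after each full iteration converge.

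There are reasons to expect simple behaviour. Symmetric interactions often come with an energy, and symmetric threshold networks, for instance, only have periods one and two \cite{GO80}. For MCL, a convergence proof by contraction in Hilbert's projective metric is proposed in \cite[Appendix A]{MDD26}. However, inflation multiplies that metric by exactly $r$, and our examples show that positivity of the input does not imply convergence. We know of no published resolution of the conjecture, even for Cayley graphs.

We address two questions: how complicated the process can be on an undirected graph, and when homogeneity of the graph forces it to converge. The answers are the following.
\begin{itemize}
\item On general undirected graphs the process is chaotic for every $r>1$. On one fixed vertex set, every binary sequence occurs as the itinerary of a vertex between two clusters (Theorem~\ref{thm:chaos}). The conjecture is therefore false, and it cannot be repaired by admitting periodic limits or by averaging over time (Corollary~\ref{cor:chaos}).
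\item For integer $r$ the process converges on every vertex-transitive graph, and more generally whenever the iterates stay regular. It then increases an explicit functional (Proposition~\ref{prop:conv}).
\item For every non-integer $r>1$ it has an orbit of period two on some vertex-transitive graph, so integrality is the exact criterion (Theorem~\ref{thm:vt}).
\end{itemize}
All results concern the exact process, without the pruning used in implementations. The non-convergent examples are large and have finely tuned real weights. We do not claim that they are typical.

The proofs draw on several established ideas. In the regular case we identify MCL with a nonlinear power method, whose monotonicity under convexity is known from \cite{Boy74,KR02,JNRS10}, and we conclude with a theorem of \cite{ABS13}. The non-integer case rests on the failure of fractional entrywise powers to preserve positive semidefiniteness \cite{FH77}. For the chaotic orbits we pass from sums to maxima of exponents, as in tropical mathematics \cite{Lit07}, and continue symbol sequences from a singular limit, as in the anti-integrable method \cite{AA90}.

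\paragraph*{Notation}
Throughout, $r>1$ is fixed and $\theta=1/r$. A \emph{weight matrix} is a symmetric nonnegative matrix without zero rows; loops are allowed. It is \emph{vertex-transitive} if the permutations preserving it act transitively. We write $A^{\circ r}$ for the entrywise power, $\|\cdot\|_q$ for the entrywise $\ell^q$ norm, $\langle X,Y\rangle=\tr(XY)$ for symmetric $X,Y$, and $[L]=\{1,\dots,L\}$. Stochastic matrices have unit row sums, which is the transpose of the convention in \cite{vD00}, and $M(i,U)=\sum_{j\in U}M_{ij}$. Spaces of sequences carry the product topology.

\section{The MCL process on undirected graphs}
\label{sec:process}

One iteration of the process is the map on stochastic matrices given by
\begin{equation}
T(M)_{ij}=\frac{\big((M^2)_{ij}\big)^r}{\sum_k\big((M^2)_{ik}\big)^r}.
\end{equation}
For a weight matrix $A$ with degrees $d_i=\sum_jA_{ij}$, let $D=\diag(d)$ and $M(A)=D^{-1}A$. We have $M(A)^2=D^{-1}(AD^{-1}A)$, and inflation ignores the scale of each row. Therefore
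\begin{equation}
\label{eq:weights}
T(M(A))=M(\cW(A)),\qquad \cW(A):=(AD^{-1}A)^{\circ r}.
\end{equation}
We say that the process \emph{converges on $A$} if the sequence $M_t=T^t(M(A))$ converges.

Both of our constructions divide the entries of $A$ into \emph{principal} entries $x$, which approximately follow a simple model map $F$, and \emph{residual} entries $e$, for which we only keep upper bounds. The orbits of interest are unstable, so approximation errors cannot be controlled by iterating forwards. We instead solve for the whole orbit at once.

Let $\Omega\subset\R^d$ be compact, let $F:\Omega\to\R^d$ be continuous, and let the time set $\TT$ be $\Z$ or a finite cyclic group. Given $\eta>0$, put $\Xi=([-\eta,\eta]^d)^\TT$ and consider the forced model
\begin{equation}
\label{eq:forced}
x(t+1)=F(x(t))+\xi(t),\qquad t\in\TT,\quad \xi\in\Xi.
\end{equation}

\begin{assumption}
\label{ass:scheme}
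There are a product $Z$ of at most countably many compact intervals, possibly a single point, and continuous maps $\Psi:Z\times\Xi\to Z$ and $\mathsf x:Z\times\Xi\to\Omega^\TT$, such that $\mathsf x(z,\xi)$ solves \eqref{eq:forced} whenever $\Psi(z,\xi)=z$.
\end{assumption}

\begin{lemma}
\label{lem:persist}
\textbf{Persistence of orbits.} Let Assumption~\ref{ass:scheme} hold. Let $E$ be a compact box and let $G=(G_1,G_2):\Omega\times E\to\R^d\times E$ be continuous, with $\|G_1(x,e)-F(x)\|_\infty\le\eta$ throughout. Then $G$ has an orbit $(x(t),e(t))_{t\in\TT}$ such that $x=\mathsf x(z,\xi)$ for some $(z,\xi)$ with $\Psi(z,\xi)=z$.
\end{lemma}
\begin{proof}
Writing $x=\mathsf x(z,\xi)$, consider the map
\[
(z,\xi,e)\longmapsto\Big(\Psi(z,\xi),\ \big(G_1(x(t),e(t))-F(x(t))\big)_t,\ \big(G_2(x(t-1),e(t-1))\big)_t\Big).
\]
It is a continuous self-map of the compact convex set $Z\times\Xi\times E^\TT$. By the Schauder--Tychonoff theorem it has a fixed point, which is an orbit of the required form.
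\end{proof}

\begin{rem}
\label{rem:cycle}
Call a two-cycle of a $C^1$ map $F$ \emph{nondegenerate} if $1$ is not an eigenvalue of the derivative of $F\circ F$ there. The inverse function theorem then applies to $(x_0,x_1)\mapsto(x_1-F(x_0),x_0-F(x_1))$. So for any compact neighbourhood $\Omega$ of the cycle, Assumption~\ref{ass:scheme} holds with $\TT=\Z/2\Z$, with $Z$ a point, and with $\eta$ small enough.
\end{rem}

\section{Inflation \& convergence: the vertex-transitive case}
\label{sec:vt}

When all degrees agree, the matrix $D$ in \eqref{eq:weights} is a scalar and the process reduces, up to scale, to $A\mapsto(A^2)^{\circ r}$. We first treat the graphs for which this remains true at all times.

\begin{assumption}
\label{ass:regular}
For every $t\ge0$, the matrix $A_t=\cW^t(A)$ has constant row sums.
\end{assumption}

Since $\cW$ commutes with relabelling of the vertices, the assumption holds for vertex-transitive graphs, and in particular for Cayley graphs and symmetric circulants. It also holds for strongly regular and distance-regular graphs with constant loop weights. Indeed, their Bose--Mesner algebras consist of matrices with constant row sums and are closed under both operations.

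The next result, proved in Appendix~\ref{app:conv}, gives global convergence together with the objective that the process increases.

\begin{proposition}
\label{prop:conv}
\textbf{Global convergence, integer inflation.} Let $r\ge2$ be an integer and let Assumption~\ref{ass:regular} hold. Then
\[
\tr(A_t^3)\big/\|A_t\|_{1+1/r}^3
\]
is nondecreasing for $t\ge1$, and $M(A_t)$ converges to a fixed point of $T$.
\end{proposition}

Thus MCL on these graphs is an ascent method for a normalised count of weighted triangles. Its limit may be a flip-flop state, as the $3\times3$ example shows. Integrality enters through the Schur product theorem, which keeps $A_t$ in the positive semidefinite cone, where $\tr(A^3)$ is convex.

For other exponents, an entrywise power of a Gram matrix can be far from positive semidefinite. It can even be almost bipartite.

\begin{lemma}
\label{lem:bipartite}
\textbf{Almost bipartite powers.} Let $r>1$ not be an integer, and let $\kappa_0>0$. There are disjoint finite sets $W_0,W_1$, subsets $\sigma(u)$ of a finite set $\Sigma$ for $u\in W:=W_0\cup W_1$, and numbers $\lambda>0$ and $0<\kappa<\kappa_0$, such that $K_{uv}:=|\sigma(u)\cap\sigma(v)|^r$ is positive and
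\[
\sum_{v\in W_i}K_{uv}=\kappa\lambda,\qquad \sum_{v\in W_{1-i}}K_{uv}=\lambda\qquad(u\in W_i,\ i=0,1).
\]
Moreover, some group acts on $W$ and $\Sigma$, preserves the relation $s\in\sigma(u)$, and has orbits $W_0,W_1$ on $W$.
\end{lemma}
\begin{proof}
Put $j=\lceil r\rceil+1$. To $b\in\{0,1\}^j$ associate the set $\{\ast\}\cup\{(i,b_i):i\in[j]\}$. Two strings at Hamming distance $d$ give sets with $1+j-d$ common points. Let $\lambda_+$ and $\lambda_-$ be the sums of $\binom jd(1+j-d)^r$ over even and odd $d$, respectively. Then $\lambda_+-\lambda_-$ is the $j$th forward difference of $s\mapsto s^r$ at $1$. Hence, for some $s\in(1,j+1)$,
\[
\lambda_+-\lambda_-=r(r-1)\cdots(r-\lceil r\rceil)\,s^{r-j}<0.
\]
Let $W_0$ and $W_1$ consist of the $k$-tuples of strings that all have even weight and all have odd weight, respectively. Let $\sigma(u)$ be the Cartesian product of the $k$ associated sets. Intersection sizes multiply, so $\lambda=\lambda_-^k$ and $\kappa=(\lambda_+/\lambda_-)^k$, which is below $\kappa_0$ for large $k$. The group is $W_0$, acting by addition modulo two.
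\end{proof}

Consider a probe vertex attached to a graph with weights $K$. Expansion moves its mass from $W_0$ mostly to $W_1$, and inflation suppresses what stays behind, so the mass oscillates. To turn this into an orbit, we must keep $K$ in place while the process runs, and we must make the graph vertex-transitive. The following lemma does the second job for any system of the form
\[
\Phi_\mu(X):=(X\diag(\mu)X)^{\circ r},\qquad\mu\in(0,\infty)^I,
\]
where $I$ is a finite set. It is proved in Appendix~\ref{app:embed}.

\begin{lemma}
\label{lem:embed}
\textbf{Transitive embedding.} Let $H$ be a group of permutations of $I$ preserving $\mu$, and let $R,\zeta>0$. There are a transitive permutation group $\Gamma$ on a finite set $V$, a constant $c>0$, and a box $E=\prod_i[0,R_i]$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The free entries of a $\Gamma$-invariant symmetric $V\times V$ matrix $A$ can be listed as $(X,e)$, where $X$ is an arbitrary $H$-invariant symmetric $I\times I$ matrix.
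\item If $X$ has entries in $[0,R]$ and $e\in E$, then the entries $(X',e')$ of $(cA^2)^{\circ r}$ satisfy $\|X'-\Phi_\mu(X)\|_\infty\le\zeta$ and $e'\in E$.
\end{enumerate}
\end{lemma}

Together these results decide the vertex-transitive case. The proof is completed in Appendix~\ref{app:vt}.

\begin{thm}
\label{thm:vt}
\textbf{Convergence criterion, vertex-transitive graphs.} The MCL process with inflation $r>1$ converges on every vertex-transitive weight matrix if and only if $r$ is an integer. For every non-integer $r>1$, some vertex-transitive weight matrix gives an orbit of least period two.
\end{thm}

\section{Degree feedback and chaos on general graphs}
\label{sec:chaos}

Proposition~\ref{prop:conv} shows that any non-convergence at $r=2$ requires unequal degrees. We build a graph in which the degree of one class of vertices depends on the past weights of that class, with delays of our choice. Three delays will be enough for chaos.

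\subsection{Reduction to a delay equation}

Divide the vertices into classes $a$ of sizes $n_a$, and let the weight between a vertex of class $a$ and one of class $b$ be $A_{ab}$, loops included. This form is preserved by \eqref{eq:weights}, which becomes
\begin{equation}
\label{eq:classes}
\cW(A)_{ab}=\Big(\sum_mA_{am}A_{mb}\frac{n_m}{d_m}\Big)^r,\qquad d_m=\sum_bn_bA_{mb}.
\end{equation}
We use a \emph{probe} class $\star$, a \emph{chain} of classes $0,1,\dots,J$, and a \emph{sink} class $\bar\jmath$ for each chain class $j$. The sinks hold the degrees of the chain classes nearly constant. The probe and the chain form the \emph{core}, ordered as $\star<0<1<\dots<J$. The principal pairs are the unordered core pairs, diagonal ones included, and the pairs $(j,\bar\jmath)$ and $(\bar\jmath,\bar\jmath)$. All other pairs are residual.

For core classes $a\le b$, the sum in \eqref{eq:classes} will be dominated by the single midpoint
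\begin{equation}
\label{eq:midpoint}
m(a,b)=\begin{cases}\star&\text{if }b\le0,\\ b&\text{if }b\ge1\text{ and }a\in\{b-1,b\},\\ b-1&\text{if }b\ge1\text{ and }a<b-1.\end{cases}
\end{equation}
Fix constants $C_0,\dots,C_J\ge0$, not all zero. For a vector $x$ indexed by the principal pairs, put
\[
\delta_\star(x)=\log\sum_{j=0}^JC_je^{x_{\star j}},\qquad\delta_j(x)=x_{j\bar\jmath},
\]
and, with $m=m(a,b)$, define the model map by
\begin{equation}
\label{eq:model}
F_{ab}(x)=r\big(x_{am}+x_{mb}-\delta_m(x)\big),\qquad F_{j\bar\jmath}(x)=rx_{j\bar\jmath},\qquad F_{\bar\jmath\bar\jmath}(x)=rx_{\bar\jmath\bar\jmath}.
\end{equation}
The MCL process reproduces this map to any accuracy, as we prove in Appendix~\ref{app:reduction}.

\begin{proposition}
\label{prop:reduction}
\textbf{Realising the model.} Let $\Omega$ be a compact set of vectors $x$, and let $\eta>0$. There are class sizes, constants $A^0_{ab}>0$ and a box $E=\prod_i[0,R_i]$ with the following properties. Let $A(x,e)$ have principal entries $A^0_{ab}\exp(x_{ab})$ and residual entries $e$. Then, for all $(x,e)\in\Omega\times E$:
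\begin{enumerate}[label=(\roman*)]
\item $\cW(A(x,e))=A(x',e')$ with $\|x'-F(x)\|_\infty\le\eta$ and $e'\in E$;
\item under $M(A(x,e))$, a probe vertex moves to class $j$ with probability within $\eta$ of $C_j\exp(x_{\star j}-\delta_\star(x))$;
\item a vertex of class $j$ or $\bar\jmath$ moves to class $\bar\jmath$ with probability at least $1-\eta$.
\end{enumerate}
\end{proposition}

In the model, the logarithmic weight $y=x_{\star\star}$ travels along the chain by one class per iteration, and it is multiplied by $r$ at each step. It then returns through the degree of the probe. The outcome is the scalar delay equation
\begin{equation}
\label{eq:delay}
y_{t+1}=2ry_t-r\log\sum_{j=0}^JC_j\exp(r^jy_{t-j}).
\end{equation}
We need this reduction in the presence of forcing. The proof is in Appendix~\ref{app:delay}.

\begin{lemma}
\label{lem:delay}
\textbf{Forced delay equation.} To each bounded real sequence $(y_t)_{t\in\Z}$ and each $\xi\in\Xi$ one can associate a sequence $x=x[y,\xi]$ such that
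\begin{equation}
\label{eq:line}
|x_{\star j}(t)-r^jy_{t-j}|\le B\eta\qquad(0\le j\le J),
\end{equation}
where $B$ depends only on $r$ and $J$, and such that $x$ solves \eqref{eq:forced} for the map \eqref{eq:model} provided that
\begin{equation}
\label{eq:closing}
\delta_\star(x(t))=2y_t-\theta y_{t+1}+\theta\xi_{\star\star}(t)\qquad(t\in\Z).
\end{equation}
The map $(y,\xi)\mapsto x$ commutes with time shifts. On uniformly bounded sets it is continuous and uniformly bounded.
\end{lemma}

\subsection{Prescribed itineraries}

If only long delays appear in \eqref{eq:delay}, then $y$ can stay very close to zero while the individual terms of the sum vary widely. The equation then says little more than that these terms add up to one. With three delays, this constraint leaves a free binary choice at every second step.

\begin{thm}
\label{thm:chaos}
\textbf{Arbitrary itineraries.} Let $r>1$ and $0<\eps<1/4$. There are a finite vertex set, a vertex $o$, and disjoint sets $U_0,U_1$ of other vertices with the following property. For every $w\in\{0,1\}^\Z$ there is an orbit $M_t=M(A_t)$, $t\in\Z$, of the MCL process, with all $A_t$ symmetric and entrywise positive, such that for all $t,k\in\Z$
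\begin{gather}
\label{eq:closed}
M_t(u,U_i)\ge1-2\eps\qquad(u\in U_i,\ i=0,1),\\
\label{eq:itinerary}
M_{2k}(o,U_{w_k})\ge1-2\eps,\qquad M_{2k+1}(o,U_0)\ge1-2\eps.
\end{gather}
All these orbits lie in one compact $T$-invariant set of random walks on positive weight matrices. If $w$ has period $\ell$, the orbit can be chosen with period $2\ell$.
\end{thm}

\begin{proof}
We choose, in this order, a large odd integer $\Delta$, a large integer $p>\Delta$, and a small $\eta>0$. None of them will depend on $w$. Put $v=1-\eps$, $\rho=r^\Delta$ and $J=p+\Delta$, and take
\[
C_{p-\Delta}=v,\qquad C_p=1,\qquad C_{p+\Delta}=v^{-\rho},\qquad C_j=0\ \text{ otherwise}.
\]

\emph{Step 1: coding.} Let $Z=[\eps/2,2\eps]^\Z$. Since $\Delta$ is odd, the pairs $\{2k,2k+\Delta\}$ partition $\Z$. For $z\in Z$ we may therefore define a positive sequence $\varphi$ by
\[
(\varphi_{2k},\varphi_{2k+\Delta})=
\begin{cases}
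(z_{2k},\ z_{2k+\Delta})&\text{if }w_k=0,\\
\big(v\,z_{2k+\Delta}^{1/\rho},\ (z_{2k}/v)^\rho\big)&\text{if }w_k=1.
\end{cases}
\]
Set $y_t=r^{-p}\log\varphi_{t+p}$. The three terms $C_j\exp(r^jy_{t-j})$ with $j=p-\Delta,\,p,\,p+\Delta$ form the vector
\[
\pi_t=\big(v\,\varphi_{t+\Delta}^{1/\rho},\ \varphi_t,\ (\varphi_{t-\Delta}/v)^\rho\big).
\]
Let $\rho\to\infty$, and note that $2\eps/v<2/3$. At even times $\varphi_t\in[\eps/2,1]$ for large $\rho$, so $\varphi_t^{1/\rho}\to1$. At odd times $\varphi_t\le2\eps$ for large $\rho$, so $(\varphi_t/v)^\rho\to0$. Substituting the definition of $\varphi$ in the remaining components shows that $\pi_t$ is given by the following table, up to an error that tends to zero uniformly in $t$, $z$ and $w$:
\begin{equation}
\label{eq:table}
\begin{array}{c|cc}
 &t=2k&t=2k+\Delta\\\hline
w_k=0&(v,\ z_t,\ 0)&(v,\ z_t,\ 0)\\
w_k=1&(z_t,\ v,\ 0)&(v,\ 0,\ z_t)
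\end{array}
\end{equation}
Fix $\Delta$ so that this error is at most $\eps/10$ in the $\ell^1$ norm. In all four cases, the components of $\pi_t$ then sum to within $\eps/10$ of $v+z_t$.

\emph{Step 2: closing the equation.} With $\Delta$ fixed, $|\log\varphi_t|$ is bounded uniformly in $t$, $z$ and $w$. Hence $y_t=O(r^{-p})$. Let $x=x[y,\xi]$ be given by Lemma~\ref{lem:delay}. Choose $p$ large and then $\eta\le\eps/10$ small. By \eqref{eq:line} we can do this so that, for all $z$, $\xi$, $w$ and $t$,
\begin{equation}
\label{eq:errors}
\big|e^{2y_t-\theta y_{t+1}+\theta\xi_{\star\star}(t)}-1\big|\le\frac\eps{10},\qquad
\Big\|\big(C_je^{x_{\star j}(t)}\big)_{j=p-\Delta,\,p,\,p+\Delta}-\pi_t\Big\|_1\le\frac\eps{10}.
\end{equation}
Define
\[
\Psi(z,\xi)_t=z_t+e^{2y_t-\theta y_{t+1}+\theta\xi_{\star\star}(t)}-e^{\delta_\star(x(t))}.
\]
By Step 1 and \eqref{eq:errors}, this is within $3\eps/10$ of $z_t+1-(v+z_t)=\eps$. Thus $\Psi$ maps $Z\times\Xi$ continuously into $Z$. The identity $\Psi(z,\xi)=z$ is exactly \eqref{eq:closing}. So Assumption~\ref{ass:scheme} holds with $\mathsf x(z,\xi)=x[y,\xi]$, for a cube $\Omega$ that does not depend on $w$.

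\emph{Step 3: the MCL orbit.} Apply Proposition~\ref{prop:reduction} with this $\Omega$ and $\eta$, which fixes the vertex set. By part (i) and Lemma~\ref{lem:persist}, $\cW$ has an orbit $A_t=A(x(t),e(t))$ whose principal part $x$ is of the above form and satisfies \eqref{eq:closing}.

Let $o$ be a probe vertex. Let $U_0$ be the union of class $p-\Delta$ and its sink, and let $U_1$ be the union of class $p$ and its sink. Part (iii) gives \eqref{eq:closed}. By \eqref{eq:closing} and \eqref{eq:errors} we have $e^{\delta_\star(x(t))}\le1+\eps/10$. Part (ii) now shows that the class marked $v$ in \eqref{eq:table} receives from $o$ a mass of at least
\[
\frac{v-\eps/5}{1+\eps/10}-\eta\ge1-2\eps.
\]
This is \eqref{eq:itinerary}.

The points of $\Omega\times E$ that lie on a two-sided orbit inside $\Omega\times E$ form a compact invariant set. The corresponding weight matrices are positive: the principal pairs form a graph with loops and of diameter at most three, so two iterations make every entry positive. Finally, if $w$ has period $\ell$, all the maps above commute with the shift by $2\ell$, and we may apply Lemma~\ref{lem:persist} with $\TT=\Z/2\ell\Z$.
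\end{proof}

\begin{cor}
\label{cor:chaos}
\textbf{Entropy, periods and averages.} For every $r>1$ there is a compact $T$-invariant set of random walks on positive symmetric weight matrices, all of the same size, on which:
\begin{enumerate}[label=(\roman*)]
\item $T$ has topological entropy at least $\frac12\log2$;
\item $T$ has an orbit of least period $2\ell$ for every $\ell\ge1$;
\item the averages $\frac1t\sum_{s<t}M_s$ diverge along some orbit.
\end{enumerate}
\end{cor}
\begin{proof}
Take $\eps=1/10$ in Theorem~\ref{thm:chaos}. Then $M_t(o,U_1)\ge0.8$ if $t=2k$ and $w_k=1$, and $M_t(o,U_1)\le0.2$ otherwise. The $2^k$ choices of $w_0,\dots,w_{k-1}$ give orbits that separate by a fixed distance within $2k$ steps, which proves (i). For (ii), let $w_k=1$ exactly when $\ell$ divides $k$. For (iii), let $w$ consist of alternating blocks of zeros and ones with rapidly growing lengths. The averages of $M_t(o,U_1)$ then have lower limit at most $0.2$ and upper limit at least $0.4$.
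\end{proof}

For integer $r$, every $A_t$ in Theorem~\ref{thm:chaos} is positive semidefinite, by \eqref{eq:weights} and the Schur product theorem. Chaos therefore occurs within the class of matrices that are diagonally similar to a positive semidefinite matrix, which is the setting of the structure theory in \cite{vD08}.

\section{Conclusion \& Open Questions}

We have found two separate sources of non-convergence in Markov clustering. The first is normalisation by unequal degrees, which creates delayed feedback and produces chaos at every inflation parameter. In particular, no objective function increases strictly at every non-stationary step on all undirected graphs. The second is the loss of positive semidefiniteness under fractional powers, which produces cycles even on vertex-transitive graphs. When both are absent, the process is a convergent ascent method.

Our non-convergent orbits are unstable, so they do not conflict with the fast convergence seen in practice. We have not decided whether the process with $r=2$ converges for Lebesgue-almost every symmetric input. We have also made no attempt to minimise the number of vertices, and we have only treated the standard expansion by squaring.

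\appendix

\section{Proofs for vertex-transitive graphs}

\subsection{Proof of Proposition~\ref{prop:conv}}
\label{app:conv}

We use the semialgebraic case of \cite[Theorem 2.9]{ABS13}. Let $g$ be a proper, lower semicontinuous, semialgebraic function on a Euclidean space, and let $a,b>0$. Suppose that a sequence $(X_t)$ satisfies the following conditions:
\begin{enumerate}[label=(H\arabic*)]
\item $g(X_{t+1})+a\|X_{t+1}-X_t\|^2\le g(X_t)$;
\item the limiting subdifferential $\partial g(X_{t+1})$ has an element of norm at most $b\|X_{t+1}-X_t\|$;
\item along some subsequence, $X_t\to\bar X$ and $g(X_t)\to g(\bar X)$.
\end{enumerate}
Then the whole sequence converges.

Put $q=1+\theta$, $X_t=A_t/\|A_t\|_q$ and $f(X)=\frac13\tr X^3$. Let $\mathcal B$ be the unit ball of $\|\cdot\|_q$ in the space of symmetric matrices. By Assumption~\ref{ass:regular} there are numbers $\lambda_t>0$ with
\begin{equation}
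\label{eq:power}
X_t^2=\lambda_tX_{t+1}^{\circ\theta}.
\end{equation}
As $r$ is an integer, the Schur product theorem gives $X_t\succeq0$ for $t\ge1$. The exponent conjugate to $q$ is $r+1$, and $\|X_{t+1}^{\circ\theta}\|_{r+1}=1$. By H\"older's inequality,
\[
\langle X_t^2,Y\rangle\le\lambda_t=\langle X_t^2,X_{t+1}\rangle\qquad(Y\in\mathcal B).
\]
Hence $X_t^2$ lies in the normal cone of $\mathcal B$ at $X_{t+1}$. Taking $Y=X_t$ also gives $\lambda_t\ge3f(X_t)$.

Write $Y_t=X_{t+1}-X_t$. The second derivative of $s\mapsto s^q$ is at least $q\theta$ on $(0,1]$, so
\[
s^q\ge u^q+qu^\theta(s-u)+\tfrac12q\theta(s-u)^2\qquad(s,u\in[0,1]).
\]
Take $s$ and $u$ to be corresponding entries of $X_t$ and $X_{t+1}$, and sum over all entries. By \eqref{eq:power} we obtain $\langle X_t^2,Y_t\rangle\ge\frac12\theta\lambda_t\|Y_t\|_2^2$. For $t\ge1$ the matrix $2X_t+X_{t+1}$ is positive semidefinite, and therefore
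\[
f(X_{t+1})-f(X_t)=\langle X_t^2,Y_t\rangle+\tfrac13\tr\big((2X_t+X_{t+1})Y_t^2\big)\ge\tfrac12\theta\lambda_t\|Y_t\|_2^2.
\]
This proves the monotonicity. It also gives $\lambda_t\ge3f(X_1)>0$ for $t\ge1$.

Let $g$ equal $-f$ on $\mathcal B$ and $+\infty$ elsewhere. It is semialgebraic because $q$ is rational. We have just proved (H1) for $t\ge1$. The matrix $X_t^2-X_{t+1}^2$ belongs to $\partial g(X_{t+1})$, and its norm is at most $2\|Y_t\|_2$ because $\|X_t\|_2\le\|X_t\|_q=1$. This is (H2). Condition (H3) follows from compactness of $\mathcal B$ and continuity of $f$.

Thus $X_t$ converges. Its limit is nonzero and nonnegative and has constant row sums, so it is a weight matrix. Consequently $M(A_t)=M(X_t)$ converges, and the limit is fixed by the continuous map $T$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}

The idea is to let each vertex play every role $a\in I$, in different directions of a Hamming graph. We choose a large integer $\ell$, and then a large integer $L$.

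Let $k_a=\lceil\ell\mu_a\rceil\ge2$, and let $\Lambda$ be a set of size $\sum_ak_a$. Let $\cG$ be the set of maps $g:\Lambda\to I$ with $|g^{-1}(a)|=k_a$ for all $a$, and put $V=\Lambda\times[L]^{\cG}$. The group $\Gamma$ is generated by three kinds of permutation:
\begin{itemize}
\item permutations of the values in any one coordinate of $[L]^\cG$;
\item permutations $\tau$ of $\Lambda$, which also send the coordinate $g$ to $g\circ\tau^{-1}$;
\item elements $h\in H$, which fix $\Lambda$ and send the coordinate $g$ to $h\circ g$.
\end{itemize}
This group is transitive on $V$.

The entry of an invariant symmetric matrix at $((i,z),(i',z'))$ can be written $A_S(i,i')$, where $S\subset\cG$ is the set of coordinates at which $z$ and $z'$ differ. The orbits of triples $(g,i,i')$ with $i\ne i'$ correspond to the $H$-orbits of $(g(i),g(i'))$. Thus
\[
A_{\{g\}}(i,i')=X_{g(i)g(i')}\qquad(i\ne i')
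\]
for an arbitrary $H$-invariant symmetric matrix $X$, which proves (i). For the other entries, define $E$ by
\[
0\le A_{\{g\}}(i,i)\le R_1,\qquad0\le A_\emptyset(i,i')\le R_0,\qquad0\le A_S(i,i')\le L^{1-|S|}\quad(|S|\ge2).
\]
Here $R_1=(1+R^2\sum_a\mu_a)^r$, and $R_0$ is chosen below. Take $c=1/(\ell L)$.

To compute $(cA^2)_S$, classify the midpoints $z''$ by the sets $S_1$ and $S_2$ on which they differ from $z$ and $z'$. There are at most $L^{|S_1\cap S_2|}$ midpoints of each kind, and there are none unless $S_1\triangle S_2\subset S\subset S_1\cup S_2$. If $S_1$ and $S_2$ are both nonempty, their contribution is therefore
\[
O\big(L^{-1+|S_1\cap S_2|+(1-|S_1|)+(1-|S_2|)}\big)=O\big(L^{1-|S_1\cup S_2|}\big).
\]
If one of them is empty, the other equals $S$, and the contribution is $O(L^{-\max(|S|,1)})$. These constants may depend on everything except $L$. There are three cases.

If $|S|\ge2$, the new entry is $O(L^{r(1-|S|)})$. This is below $L^{1-|S|}$ for large $L$.

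If $S=\{g\}$, the choice $S_1=S_2=\{g\}$ has $L-2$ midpoints, and all other choices contribute $O(1/L)$. Hence, whether or not $i=i'$,
\begin{align*}
(cA^2)_{\{g\}}(i,i')&=\frac1\ell\sum_{i''\in\Lambda}A_{\{g\}}(i,i'')A_{\{g\}}(i'',i')+O(1/L)\\
&=\sum_{a\in I}\mu_aX_{g(i)a}X_{ag(i')}+O(1/\ell)+O(1/L).
\end{align*}
The constant in $O(1/\ell)$ depends only on $|I|$, $R$ and $R_1$. For large $\ell$ and then large $L$, this gives both $\|X'-\Phi_\mu(X)\|_\infty\le\zeta$ and the bound $R_1$.

If $S=\emptyset$, the singletons $S_1=S_2$ contribute at most $R':=|\cG||\Lambda|\max(R,R_1)^2/\ell$ in total, and the rest is $O(1/L)$. So $R_0=(R'+1)^r$ works for large $L$. \qed

\subsection{Proof of Theorem~\ref{thm:vt}}
\label{app:vt}

Integer exponents are covered by Proposition~\ref{prop:conv}. Assume that $r$ is not an integer.

\emph{Step 1: a planar cycle.} The map
\begin{equation}
\label{eq:planar}
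(y_0,y_1)\longmapsto\big(|\kappa y_0+y_1|^r,\ |y_0+\kappa y_1|^r\big)
\end{equation}
is $C^1$ in $(\kappa,y)$. For $\kappa=0$ it exchanges $(1,0)$ and $(0,1)$, and the derivative of its second iterate there has eigenvalues $r^2$ and $0$. By the implicit function theorem it has a nearby nondegenerate two-cycle for all small $\kappa>0$. The coordinates of this cycle are positive, and $y_0-y_1$ alternates in sign along it. Fix the objects of Lemma~\ref{lem:bipartite} with such a $\kappa$.

\emph{Step 2: keeping $K$ in place.} Choose $\chi\in(r,r^2)$ and put $\beta=r+(1-\theta)\chi$. Then
\[
\beta-\chi=r-\theta\chi>0,\qquad\beta-(2r-1)=(1-\theta)(\chi-r)>0.
\]
Let $\omega>0$ be smaller than both of these numbers. For a large integer $m$, put
\[
I=(\Sigma\times[m])\cup W\cup\{\star\}.
\]
We call the elements $\hat s=(s,i)$ of $\Sigma\times[m]$ \emph{seeds}. The masses are $\mu_{\hat s}=1$, $\mu_u=m^{-\beta}/\lambda$ for $u\in W$, and $\mu_\star=\exp(-m)$. The group $H$ is generated by the group of Lemma~\ref{lem:bipartite} and the permutations of $[m]$.

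We write the principal entries of an $H$-invariant symmetric matrix $X$ as
\[
X_{\hat s\hat s}=a_s,\qquad X_{u\hat s}=b_{us}\ \ (s\in\sigma(u)),\qquad X_{uv}=m^rk_{uv},\qquad X_{\star u}=m^\chi y_u.
\]
The vector $x=(a,b,k,y)$ ranges over a space that does not depend on $m$, and $y$ is constant on $W_0$ and on $W_1$. The residual entries are nonnegative and subject to
\begin{equation}
\label{eq:resid}
X_{\hat s\hat s'}\le m^{-1-\omega}\ \ (\hat s\ne\hat s'),\qquad X_{u\hat s}\le m^{-\omega}\ \ (s\notin\sigma(u)),\qquad X_{\star\hat s}\le m^{-\omega},\qquad X_{\star\star}\le m^{2r\chi}.
\end{equation}

Let $x$ range over a compact set of positive vectors, and put $Y=X\diag(\mu)X$. The midpoint $\star$ makes an exponentially small contribution to every entry of $Y$. The seeds and the set $W$ contribute as follows:
\[
\begin{array}{l|l|l}
\text{entry of }Y&\text{from the seeds}&\text{from }W\\\hline
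(\hat s,\hat s)&a_s^2+O(m^{-1-2\omega})&O(m^{-\beta})\\
(\hat s,\hat s'),\ \hat s\ne\hat s'&O(m^{-1-\omega})&O(m^{-\beta})\\
(u,\hat s)&X_{u\hat s}\,a_s+O(m^{-\omega})&O(m^{r-\beta})\\
(u,v)&m\sum_{s\in\sigma(u)\cap\sigma(v)}b_{us}b_{vs}+O(m^{1-\omega})&O(m^{2r-\beta})\\
(\star,\hat s)&O(m^{-\omega})&O(m^{\chi-\beta})\\
(\star,u)&O(m^{1-\omega})&m^{\theta\chi}\lambda^{-1}\sum_vk_{uv}y_v\\
(\star,\star)&O(m^{1-2\omega})&O(m^{2\chi-\beta})
\end{array}
\]
By our choices, $\beta>1+\omega$, $r-\beta<\chi-\beta<-\omega$, $2r-\beta<1-\omega$ and $\theta\chi>1$. Now take $r$th powers and let $m\to\infty$. Each residual entry of $\Phi_\mu(X)$ is $o(1)$ times its bound in \eqref{eq:resid}. The new principal coordinates converge uniformly to $F(x)=(a',b',k',y')$, where
\[
a_s'=a_s^{2r},\qquad b_{us}'=(a_sb_{us})^r,\qquad k_{uv}'=\Big(\sum_{s\in\sigma(u)\cap\sigma(v)}b_{us}b_{vs}\Big)^r,\qquad y_u'=\Big(\frac1\lambda\sum_vk_{uv}y_v\Big)^r.
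\]
The values $a=1$, $b=1$, $k=K$ are fixed, and at these values the equation for $y$ is \eqref{eq:planar}. So $F$ has a two-cycle with positive coordinates. The derivative of $F\circ F$ there is block triangular. Its diagonal blocks are $4r^2\,\mathrm{Id}$, $r^2\,\mathrm{Id}$, $0$, and the planar block of Step 1. The cycle is therefore nondegenerate.

\emph{Step 3: the transitive graph.} Take $\Omega$ and $\eta$ from Remark~\ref{rem:cycle}, small enough that all coordinates stay positive and that $y_0-y_1$ still alternates in sign along the forced cycles. Fix $m$ so that the error in the principal coordinates is at most $\eta/2$, and the new residual entries are at most half of their bounds.

Apply Lemma~\ref{lem:embed} with $R$ larger than all entries of the matrices $X$ under consideration. For $\zeta$ small enough, the map $A\mapsto(cA^2)^{\circ r}$ satisfies the hypotheses of Lemma~\ref{lem:persist}. Its residual box is the product of the box \eqref{eq:resid} and the box of Lemma~\ref{lem:embed}. We obtain a two-cycle $A_0,A_1$ of nonzero, nonnegative, $\Gamma$-invariant symmetric matrices.

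These matrices have constant row sums, so by \eqref{eq:weights} the map $T$ exchanges $M(A_0)$ and $M(A_1)$. For $u\in W_0$ and $v\in W_1$, the ratio $X_{\star u}/X_{\star v}$ exceeds one in one of the two matrices and is below one in the other. Hence $A_0$ and $A_1$ are not proportional, and $M(A_0)\ne M(A_1)$. \qed

\section{Proofs for the delay construction}

\subsection{An auxiliary lemma}

We first find exponents for which the midpoints \eqref{eq:midpoint} dominate.

\begin{lemma}
\label{lem:tropical}
For every $\omega>0$ there are numbers $\alpha_{ab}=\alpha_{ba}$ and $u_m$, indexed by the core, such that $|\alpha_{ab}-1|\le\omega$, $|u_m-(2-\theta)|\le\omega$, and
\[
\alpha_{am}+\alpha_{mb}-u_m\le\theta\alpha_{ab},
\]
with equality if and only if $m=m(a,b)$.
\end{lemma}
\begin{proof}
It suffices to find numbers $c_{ab}=c_{ba}$ and $h_m$ such that
\[
c_{ab}=\min_mQ(a,m,b),\qquad Q(a,m,b):=r(c_{am}+c_{mb})-(2r-1)h_m,
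\]
with unique minimiser $m(a,b)$. Indeed, put $\alpha_{ab}=1-\tau c_{ab}$ and $u_m=(2-\theta)(1-\tau h_m)$ with $\tau>0$ small. Then
\[
\theta\alpha_{ab}-(\alpha_{am}+\alpha_{mb}-u_m)=\tau\theta\big(Q(a,m,b)-c_{ab}\big).
\]

On $\{\star,0\}$ take $c\equiv1$, $h_\star=1$ and $h_0=0$. Then $Q=1$ for $m=\star$ and $Q=2r$ for $m=0$, as required. Now add the classes $j=1,\dots,J$ one at a time. For a large number $P$, set
\[
h_j=c_{jj}=c_{j-1,j}=P,\qquad c_{aj}=Q(a,j-1,j)=rP+O(1)\quad(a<j-1).
\]
Each new pair then satisfies $c_{ab}=Q(a,m(a,b),b)$. The coefficient of $P$ in $Q(a,m,b)$ is
\[
\begin{array}{l|ccc}
(a,b)&m=j&m=j-1&m<j-1\\\hline
(j,j)&1&2r&2r^2\\
(j-1,j)&1&r&r^2\\
(a,j),\ a<j-1&r^2-r+1&r&r^2\\
a,b<j&\ge1&0&0
\end{array}
\]
We have $r>1$ and $r^2-r+1>r$. So for large $P$ the new pairs have the prescribed unique minimisers, and the old pairs keep theirs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}
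\label{app:reduction}

Since $r-1=r(1-\theta)$, we can fix $\gamma$ with
\[
1-\theta<\gamma<r-1.
\]
Take $\alpha$ and $u$ from Lemma~\ref{lem:tropical} with $\omega$ small, and then let $N$ be large. Put $A^0_{ab}=N^{\alpha_{ab}}$ for core pairs, and $A^0_{j\bar\jmath}=A^0_{\bar\jmath\bar\jmath}=1$. Let each residual entry range over $[0,N^{-\gamma}]$. With $\tilde C_j=C_j+1/\log N$, the class sizes are
\[
n_j=\big\lceil\tilde C_jN^{3-\alpha_{\star j}}\big\rceil,\qquad n_{\bar\jmath}=\lceil n_jN^{u_j}\rceil,\qquad n_\star=\lceil N^{3-u_\star}\rceil.
\]
Say that a quantity has \emph{order} $s$ if it equals $N^{s+O(\omega)+o(1)}$, uniformly on $\Omega\times E$, where the constant in $O(\omega)$ depends only on $r$. Core weights have order $1$. The sizes $n_j$, $n_{\bar\jmath}$ and $n_\star$ have orders $2$, $4-\theta$ and $1+\theta$. Every strict comparison of orders below has a gap that depends only on $r$ and $\gamma$. For small $\omega$, it therefore gives a ratio that tends to zero as $N\to\infty$.

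\emph{Degrees.} In $d_j$ and $d_{\bar\jmath}$, the sink $\bar\jmath$ contributes order $4-\theta$. The core contributes order at most $3$, and the other sinks at most $4-\theta-\gamma$. So the sink $\bar\jmath$ dominates, which proves (iii). In $d_\star$, the class $j$ contributes $N^3(C_j\exp(x_{\star j})+o(1))$. The probe contributes order $2+\theta<3$, and the sinks at most $4-\theta-\gamma<3$. This proves (ii). It also follows that
\[
\frac{n_m}{d_m}=(1+o(1))\,N^{-u_m}\exp(-\delta_m(x))\quad\text{for core }m,\qquad
\frac{n_{\bar\jmath}}{d_{\bar\jmath}}=(1+o(1))\exp(-x_{\bar\jmath\bar\jmath}).
\]
These ratios have orders $\theta-2$ and $0$. We insert them into the sum in \eqref{eq:classes}.

\emph{Core pairs.} Core midpoints contribute order $\theta$, and sinks contribute order at most $0$. Among the core midpoints, $m=m(a,b)$ dominates by a positive power of $N$, by Lemma~\ref{lem:tropical}. The sum is therefore
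\[
(1+o(1))\,N^{\theta\alpha_{ab}}\exp\big(x_{am}+x_{mb}-\delta_m(x)\big).
\]
Taking the $r$th power gives $x'_{ab}=F_{ab}(x)+o(1)$.

\emph{Principal pairs containing a sink.} For $(j,\bar\jmath)$ and $(\bar\jmath,\bar\jmath)$, the midpoint $\bar\jmath$ contributes $(1+o(1))\exp(x_{j\bar\jmath})$ and $(1+o(1))\exp(x_{\bar\jmath\bar\jmath})$, respectively. Core midpoints contribute order at most $1+0+(\theta-2)=\theta-1<0$, and the other sinks at most $-2\gamma$. This gives the other two equations of \eqref{eq:model}, up to $o(1)$.

\emph{Residual pairs.} Such a pair has the form $(a,\bar\jmath)$ with $a\notin\{j,\bar\jmath\}$. Core midpoints again contribute order at most $\theta-1$. A term whose midpoint is a sink contains a residual factor, and its other factors are bounded. Its order is thus at most $-\gamma<\theta-1$. So the new entry has order at most $r(\theta-1)=1-r<-\gamma$, and it lies in $[0,N^{-\gamma}]$ for large $N$. This completes the proof of (i). \qed

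\subsection{Proof of Lemma~\ref{lem:delay}}
\label{app:delay}

For $\lambda>1$ and bounded $f$, the recurrence $s_{t+1}=\lambda s_t+f_t$ has the bounded solution
\begin{equation}
\label{eq:backward}
s_t=-\sum_{k\ge0}\lambda^{-k-1}f_{t+k}.
\end{equation}
We solve the components of \eqref{eq:forced} in the following order.
\begin{enumerate}
\item Use \eqref{eq:backward} with $\lambda=r$ for $x_{j\bar\jmath}$ and $x_{\bar\jmath\bar\jmath}$. Then, for $j\ge1$, use it with $\lambda=2r$ for $x_{jj}$, and with $\lambda=r$ for $x_{j-1,j}$. All these sequences are $O(\eta)$.
\item Put $x_{\star\star}=y$. Subtracting the $(\star,\star)$ equation from the $(\star,0)$ equation cancels $\delta_\star$. For $s=x_{\star0}-x_{\star\star}$ it leaves
\[
s_{t+1}=rs_t+\xi_{\star0}(t)-\xi_{\star\star}(t).
\]
Solve this by \eqref{eq:backward}, so that $x_{\star0}(t)=y_t+O(\eta)$.
\item For $j=1,\dots,J$ in turn, and for $a<j-1$, define
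\[
x_{aj}(t+1)=r\big(x_{a,j-1}(t)+x_{j-1,j}(t)-\delta_{j-1}(x(t))\big)+\xi_{aj}(t).
\]
The right-hand side is already known. For $a=\star$ this gives $x_{\star j}(t+1)=rx_{\star,j-1}(t)+O(\eta)$, and \eqref{eq:line} follows by induction.
\item Define $x_{00}(t+1)=r\big(2x_{\star0}(t)-\delta_\star(x(t))\big)+\xi_{00}(t)$. This coordinate enters no other equation.
\end{enumerate}
The whole system now holds as soon as the $(\star,\star)$ equation does. That equation reads
\[
y_{t+1}=2ry_t-r\delta_\star(x(t))+\xi_{\star\star}(t),
\]
which is \eqref{eq:closing}. The construction uses only time shifts, continuous functions of finitely many coordinates, and the uniformly convergent series \eqref{eq:backward}. It therefore has the stated shift invariance, continuity and boundedness. \qed

\end{document}
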